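# A Short Proof of the Tangent Space Characterization under a Single Verma Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden variables in a directed acyclic graph can impose Verma constraints on the observed law. These are conditional independencies that hold after inverse probability weighting. Nabi, Guo and Liu (2026) characterized the orthocomplement of the tangent space of a nested Markov model defined by one such constraint. The hard half of their theorem is the construction of submodels with prescribed scores, which they approach through a polynomial identity of degree eight. We give the submodels in closed form. The post-fixing law is restricted through only two of its margins, one linearly and the other by a conditional independence. A linear tilt respects the first restriction and misses the second by one product term, which can be put back without violating the first. The proof covers general state spaces, unbounded scores, and every overlap with the fixed variables that such a model permits.

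**Keywords:** nested Markov models; Verma constraints; tangent spaces; parametric submodels.

## 1 Introduction

When some variables of a directed acyclic graph (DAG) are hidden, the law of the others may obey equality constraints that are not conditional independencies. These Verma constraints become conditional independencies once the law is reweighted by a fixing operation (Verma and Pearl, 1990; Robins, 1999). The nested Markov model of an acyclic directed mixed graph (ADMG) collects them (Richardson et al., 2023). To know how much they can improve estimation, one needs the tangent space of this model.

Tangent spaces are well understood for DAG models (Rotnitzky and Smucler, 2020), and Phung and Shpitser (2026) study models given by ordinary conditional independencies. For nested Markov models with finite state spaces, Wei (2026) obtains the tangent space by differentiating the parameterization of Evans and Richardson (2019). The closest work to ours is Nabi, Guo and Liu (2026), henceforth NGL. Their Theorem 1 treats a single constraint on general state spaces. It identifies the orthocomplement of the tangent space with the closed span of certain weighted products of residuals.

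One inclusion in that theorem follows by differentiating the constraint. The obstacle is the other inclusion, which requires paths that satisfy the constraint exactly. NGL posit a path with unknown second-order terms and expand the constraint into a polynomial of degree eight. They then cancel its coefficients by an ansatz subject to two further equations. The calculation is written out for a Markov blanket that avoids the two separated sets. The solvability of the two equations and the nonnegativity of the path are not discussed.

### Contributions and organization

We avoid this expansion by perturbing the post-fixing law first and restoring the conditional law of the fixed variables afterwards. The correction that the path needs can then be read off from
$$(1+ta)(1+tb)=1+t(a+b)+t^2ab .$$

Our contributions are the following. (i) We prove NGL's theorem with an explicit path, verifying its positivity and its differentiability in quadratic mean. No result of NGL is used. (ii) We show that every element of the tangent space is itself a score. (iii) We show that the conclusion extends to most constraints that do not define a nested Markov model, but not to all of them.

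Several ingredients have earlier sources. Second-order paths appear in NGL and in Dong et al. (2026). Evans and Didelez (2024) build observed laws around interventional margins, and Bickel, Ritov and Wellner (1991) study efficiency under two prescribed margins. We join two margins by the Markov combination of Dawid and Lauritzen (1993). Our Lemma 1 is a conditional variant of the rounding step of Altschuler, Weed and Rigollet (2017, Algorithm 2), which removes excess mass and returns it as a product.

Section 2 reviews the background, and Section 3 states the theorem and the steps leading to it. Section 4 considers other constraints, Section 5 gives examples, and Section 6 concludes. Appendix S1 proves the results of Section 3. Appendix S2 contains counterexamples and is not needed for the theorem.

## 2 Review of Basic Concepts

### 2.1 A review of fixing and nested Markov models

Let $\mathcal G$ be an ADMG on a finite set $V$ of nonconstant variables. All laws have densities with respect to a product $\mu$ of $\sigma$-finite measures. The observed law is $\mathbb P$, with density $p$ and expectation $\mathbb E$.

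Let $R$ be a valid fixing set, let $B=\mathrm{mb}_{\mathcal G}(R)$ be its Markov blanket, and put $M=R\cup B$. As in NGL, fixing is given by $\phi_R(p)=p/p(R\mid B)$. No vertex of $B$ descends from $R$. For a single vertex this is what fixability means. For a set it is presupposed by the formula, which describes an intervention on $R$ that leaves the law of $B$ unchanged.

Given a reference density $\tilde p$, the post-fixing law $\mathbb Q$ has density
$$q=\omega p=\tilde p(R)\,p(B)\,p(V\setminus M\mid M),\qquad \omega=\frac{\tilde p(R)}{p(R\mid B)}. \tag{1}$$
Only laws with $p(R\mid B)>0$ on $\Omega=\{\tilde p(R)>0\}$ are admitted. We write $\mathbb E_\phi[h\mid F]=\mathbb E[\omega h\mid F]/\mathbb E[\omega\mid F]$ for conditional expectation under $\mathbb Q$. Identities involving $\mathbb E_\phi$ are asserted on $\Omega$.

Three facts are visible in (1):

- $R$ and $B$ are independent under $\mathbb Q$.
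- $B$ has the same law under $\mathbb P$ and $\mathbb Q$.
- $\mathbb E_\phi[\,\cdot\mid M]=\mathbb E[\,\cdot\mid M]$.

By (1) again, a law with density $Lp$ has post-fixing density $\ell q$, where
$$\ell=\frac{L}{\mathbb E[L\mid M]}\,\mathbb E[L\mid B]\qquad(0/0=1). \tag{2}$$

Form $\mathcal G^*$ by deleting every edge with an arrowhead in $R$ and then joining the vertices of $R$ to one another by bidirected edges. The nested Markov constraints associated with $R$ are the m-separations of $\mathcal G^*$. For a law in the nested Markov model $\mathcal P_{\mathcal G}$, each of them is a conditional independence of the post-fixing law, whatever the reference density (Richardson et al., 2023).

We use the walk form of m-separation (Koster, 2002). Two vertices outside $T$ are m-connected given $T$ if they are joined by a walk whose colliders lie in $T$ and whose noncolliders lie outside $T$.

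### 2.2 A review of tangent spaces

A path $\{\mathbb P_t:|t|<\epsilon\}$ in a model, with $\mathbb P_0=\mathbb P$, is a regular submodel with score $s\in L_0^2(\mathbb P)$ if it is differentiable in quadratic mean:
$$(\sqrt{p_t}-\sqrt p)/t\longrightarrow s\sqrt p/2\quad\text{in }L^2(\mu). \tag{3}$$
The tangent space $\Lambda_{\mathbb P}$ is the closed linear span of the scores (see van der Vaart, 1998, Chapter 25). Orthocomplements are taken in $L_0^2(\mathbb P)$.

## 3 Geometry of a Single Nested Markov Constraint

### 3.1 Formulation of the constraint

Let $X,Y,Z\subseteq V$ be pairwise disjoint. They may intersect $R$ and $B$. Put $S=X\cup Y\cup Z$ and $C=S\cap M$, and let $\mathcal P$ be the set of laws satisfying
$$X\perp\!\!\!\perp Y\mid Z\quad\text{under the post-fixing law}. \tag{4}$$

NGL work at an interior law and assume enough integrability for the weighted conditional expectations to be well defined. They leave both requirements informal. We make them precise as follows.

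- **(C1) Interior law.** $p>0$ holds $\mu$-almost everywhere.
- **(C2) Integrability.** For each $F\subseteq V$, the map $h\mapsto 1_\Omega\,\mathbb E_\phi[h\mid F]$ is well defined from $L^1(\mathbb P)$ to $L^1(\mathbb P)$.

**Remark 1** (*Content of the conditions*). A positive linear map on $L^1$ is bounded. Hence the maps in (C2) are bounded on $L^1(\mathbb P)$, and on $L^2(\mathbb P)$ by Jensen's inequality. Taking $F=\emptyset$ shows that $\omega$ is bounded. Conversely, (C2) holds under the usual overlap condition that $\omega$ is bounded away from zero and infinity on $\Omega$. On finite state spaces it follows from (C1). The density $p$ need not be bounded above or away from zero.

For $f\in L^2(\mathbb P_{X,Z})$ and $g\in L^2(\mathbb P_{Y,Z})$, NGL's directions are
$$\tilde\chi_{f,g}=\omega\,\{f-\mathbb E_\phi[f\mid Z]\}\{g-\mathbb E_\phi[g\mid Z]\},\qquad \chi_{f,g}=\tilde\chi_{f,g}-\mathbb E[\tilde\chi_{f,g}\mid M]+\mathbb E[\tilde\chi_{f,g}\mid B].$$
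Let $\mathcal H$ be the closed span of the $\chi_{f,g}$. A product of square-integrable functions need not be square-integrable, so the span runs over the pairs with $\tilde\chi_{f,g}\in L^2(\mathbb P)$. These include all bounded pairs.

### 3.2 Characterization of the tangent space

Throughout this section, $\mathbb P\in\mathcal P$ satisfies (C1) and (C2). Define
$$\begin{aligned}
\mathsf Ah&=h-\mathbb E[h\mid M]+\mathbb E[h\mid B],\\
\mathsf Dh&=\mathbb E_\phi[h\mid S]-\mathbb E_\phi[h\mid X,Z]-\mathbb E_\phi[h\mid Y,Z]+\mathbb E_\phi[h\mid Z].
\end{aligned}$$
The operator $\mathsf A$ is the derivative of the fixing map (2). The operator $\mathsf D$ is the familiar projection attached to a conditional independence (Phung and Shpitser, 2026, Lemma 1). By (4),
$$\mathbb E_\phi[\mathsf Dh\mid X,Z]=\mathbb E_\phi[\mathsf Dh\mid Y,Z]=0. \tag{5}$$

**Proposition 1** (The linearized constraint).

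*(a) $\mathcal H^\perp=\{s\in L_0^2(\mathbb P):\mathsf{DA}s=0\}$.*

*(b) The score $s$ of any regular submodel of $\mathcal P$ satisfies $\mathsf{DA}s=0$.*

Appendix S1.1 contains the proof. For the converse of (b), we must alter the $S$-margin of a law while keeping its $M$-margin. On $\Omega$, let
$$\rho=\frac{q(S)\,q(M)}{q(C)\,q(S\cup M)} .$$
Let $\mathcal E$ be the closed subspace of those $e\in L^1(\mathbb P)$ that vanish off $\Omega$, agree on $\Omega$ with a function of $S$, and satisfy $\mathbb E_\phi[e\mid C]=0$.

**Lemma 1** (Changing one margin). *For $e\in\mathcal E$, put $e_\pm=1+\max(\pm e,0)$ and*
$$\mathsf Je=1_\Omega\left\{\rho\,\frac{e_+\,\mathbb E_\phi[e_-\mid M]}{\mathbb E_\phi[e_-\mid C]}-e_-\right\}.$$
*Then $\mathbb E_\phi[\mathsf Je\mid S]=e$, $\ \mathbb E[\mathsf Je\mid M]=0$ and $\mathsf Je\ge-1-|e|$. The map $\mathsf J:\mathcal E\to L^1(\mathbb P)$ is continuous.*

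Appendix S1.2 contains the proof. The lemma yields the required submodels whenever
$$\text{at least one of }\ X\cap M,\quad Y\cap M,\quad Z\setminus M,\quad R\cap S\ \text{ is empty}. \tag{6}$$

**Proposition 2** (Explicit submodels). *Under (6), every $s\in L^2_0(\mathbb P)$ with $\mathsf{DA}s=0$ is the score of a regular submodel of $\mathcal P$ with positive densities.*

Appendix S1.3 contains the proof.

In NGL, the symbol $\mathcal P_{\mathcal G}$ denotes both the nested Markov model of $\mathcal G$ (their Section 3.1) and the model defined by the single constraint (their Section 3.2). In that setting (6) is automatic.

**Proposition 3** (Possible overlaps). *If (4) is a nested Markov constraint of $\mathcal G$ and $\mathcal P=\mathcal P_{\mathcal G}$, then (6) holds.*

Appendix S1.4 contains the proof. Together, the three propositions say that the set of scores is exactly $\mathcal H^\perp$. Taking orthocomplements gives the theorem.

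**Theorem 1** (NGL, Theorem 1). *Let $\mathcal P_{\mathcal G}$ be defined by the single nested Markov constraint (4), where $R$ may intersect $X\cup Y\cup Z$. At every $\mathbb P\in\mathcal P_{\mathcal G}$ satisfying (C1) and (C2),*
$$\Lambda_{\mathbb P}^\perp=\mathcal H=\overline{\operatorname{span}}\{\chi_{f,g}\}.$$
*Moreover, every element of $\Lambda_{\mathbb P}$ is the score of a regular submodel.*

**Remark 2** (*The path in the bounded case*). Suppose that $\tilde p>0$ and that $s$ and $\rho$ are bounded, as they are on finite state spaces. Let
$$u=\mathsf As,\qquad v=s-u,\qquad a=\mathbb E_\phi[u\mid X,Z],\qquad b=\mathbb E_\phi[u\mid Y,Z]-\mathbb E_\phi[u\mid Z].$$
Then one may simply take
$$p_t=p\,(1+tv)\,(1+tu+t^2\rho ab). \tag{7}$$
Fixing removes the factor $1+tv$. The remaining factor has conditional mean $(1+ta)(1+tb)$ given $S$, so (4) holds for every small $t$. The general proof only adds a truncation of $s$ and the use of $\mathsf J$, which keep the density positive.

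## 4 Extensions to Other Constraints

Propositions 1 and 2 do not use the graph. They therefore apply also when (4) is only one of several constraints of $\mathcal G$.

**Corollary 1** (A version without a graph). *Let $B$ be any set disjoint from $R$. Under (C1), (C2) and (6), the tangent space of $\mathcal P$ at $\mathbb P$ has orthocomplement $\mathcal H$.*

This covers every constraint with $X,Y,Z\subseteq V\setminus R$, which is the form used in NGL's Section 4. In the one overlap pattern excluded by (6), the conclusion can be false. Thus Theorem 1 cannot be read as a statement about arbitrary constraints of the form (4).

**Proposition 4** (Limits of the extension). *Without (6), the model $\mathcal P$ can have $\Lambda_{\mathbb P}^\perp\ne\mathcal H$ at a law with $p>0$ and $\omega\equiv1$. This occurs (a) with $R=X\cup Y$, and (b) with a single fixed vertex and a nested Markov constraint of $\mathcal G$ that does not define $\mathcal P_{\mathcal G}$.*

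Appendix S2 gives both examples.

## 5 Illustrative Examples

We name the vertices by their roles in (4). In both graphs $Y\cap M=\emptyset$, so (6) holds by inspection.

### 5.1 The extended front-door graph

Take $X\to T\to R\to Y$ with $X\to R$ and $T\leftrightarrow Y$, and let a covariate $W$ point to all four vertices. The constraint has $Z=\{W,R\}$. Here $M=\{W,X,T,R\}$ and $C=\{W,X,R\}$, so the path (7) uses
$$\rho=q(Y\mid W,R)\,/\,p(Y\mid W,X,T,R).$$

### 5.2 The Napkin graph

Take $W\to R\to Z\to Y$ with $W\leftrightarrow Z$ and $W\leftrightarrow Y$. The constraint has $X=R$, so the fixed vertex is itself one of the separated sets. Here $M=\{W,R\}$ and $C=\{R\}$, and the same path applies with
$$\rho=q(Z,Y\mid R)\,/\,p(Z,Y\mid W,R).$$

## 6 Concluding Remarks

A single Verma constraint restricts two margins of the post-fixing law, and two compatible margins can always be joined. This is why the submodels have a closed form. Several constraints involve more margins, possibly of different post-fixing laws, so our argument does not settle NGL's conjecture for that case.

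For bounded $s$, the construction in Appendix S1.3 involves no truncation for small $t$ and does not need (C2). Bounded solutions of $\mathsf{DA}s=0$ are therefore scores even when the weights are unbounded. We make no claim about the full orthocomplement without (C2).

# Supplementary Materials

## S1 Proofs of the Main Results

### S1.1 Proof of Proposition 1

(a) Let $u=\mathsf As$, and write $\tilde\chi_{f,g}=\omega k$, where $k$ is the product of the two residuals. By (4), $k$ has zero $\mathbb Q$-mean given $(X,Z)$ and given $(Y,Z)$. Since $\mathsf A$ is self-adjoint on $L^2(\mathbb P)$,
$$\mathbb E[\chi_{f,g}\,s]=\mathbb E_\phi[k\,u]=\mathbb E_\phi[k\,\mathsf Du],$$
where every term is integrable by Remark 1. So $\mathsf Du=0$ implies $s\in\mathcal H^\perp$.

Conversely, let $s\in\mathcal H^\perp$ and let $f,g$ be indicators. By (5), the last expression equals $\mathbb E_\phi[fg\,\mathsf Du]$. Thus $\mathsf Du$, a function of $S$, integrates to zero over every rectangle, and so it vanishes.

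(b) By (3) and the Cauchy–Schwarz inequality, $L_t=p_t/p=1+ts+o(t)$ in $L^1(\mathbb P)$. Let $K_t=L_t/\mathbb E[L_t\mid M]$ and $v=\mathbb E[s\mid M]-\mathbb E[s\mid B]$. Then $K_t\ge0$, $\mathbb E[K_t\mid M]=1$, and $K_t\to1$ in probability. By (2),
$$L_t-\ell_t=K_t\,\{\mathbb E[L_t\mid M]-\mathbb E[L_t\mid B]\}=tK_tv+o(t)\quad\text{in }L^1(\mathbb P).$$
Also $\mathbb E|K_tv-v|=2\,\mathbb E[\,|v|\max(1-K_t,0)]\to0$ by dominated convergence. Hence $\ell_t=1+t\,\mathsf As+o(t)$ in $L^1(\mathbb P)$, and so in $L^1(\mathbb Q)$.

The constraint (4) for $\mathbb P_t$ reads
$$\mathbb E_\phi[\ell_t\mid S]\;\mathbb E_\phi[\ell_t\mid Z]=\mathbb E_\phi[\ell_t\mid X,Z]\;\mathbb E_\phi[\ell_t\mid Y,Z].$$
Each factor equals $1+t\,\mathbb E_\phi[\mathsf As\mid\cdot\,]+o(t)$ in probability. Comparing the terms of order $t$ gives $\mathsf{DA}s=0$. ∎

### S1.2 Proof of Lemma 1

By (C1), $q(S\cup M)$ vanishes only where $q(M)$ does. We may therefore cancel it and obtain, for any nonnegative function $h$ of $S$,
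$$\mathbb E_\phi[\rho h\mid M]=\int h\,\frac{q(S)}{q(C)}\,\mathrm d\mu_{S\setminus M}=\mathbb E_\phi[h\mid C].$$
In the same way, $\mathbb E_\phi[\rho h\mid S]=\mathbb E_\phi[h\mid C]$ for any nonnegative function $h$ of $M$.

Write $\mathsf Je=N(e)-1_\Omega e_-$, with $N(e)\ge0$. Since $e=e_+-e_-$, we have $\mathbb E_\phi[e_+\mid C]=\mathbb E_\phi[e_-\mid C]\ge1$. The two identities above then give
$$\mathbb E_\phi[N(e)\mid S]=e_+,\qquad \mathbb E[N(e)\mid M]=\mathbb E[1_\Omega e_-\mid M].$$
These are the two stated conditional means. The lower bound follows from $N(e)\ge0$.

If $e_n\to e$ in $\mathcal E$, then $N(e_n)\to N(e)$ in probability. Moreover $\mathbb E N(e_n)=\mathbb E[1_\Omega (e_n)_-]\to\mathbb EN(e)$. Scheffé's lemma gives $N(e_n)\to N(e)$ in $L^1(\mathbb P)$, and hence $\mathsf Je_n\to\mathsf Je$. ∎

### S1.3 Proof of Proposition 2

By the symmetry between $X$ and $Y$, we may assume that $Y\cap M$, $Z\setminus M$ or $R\cap S$ is empty. Let $0<|t|<1/2$.

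**Step 1: the path.** Let $s_t$ be $s\,1\{|ts|\le1/200\}$ minus its mean. Then $|ts_t|\le1/100$, $s_t\to s$ in $L^2(\mathbb P)$, and
$$\mathbb E|s_t-s|\,/\,|t|\le400\,\mathbb E[s^2\,1\{|ts|>1/200\}]\longrightarrow0. \tag{S1}$$
Put $u_t=\mathsf As_t$ and $v_t=s_t-u_t=\mathbb E[s_t\mid M]-\mathbb E[s_t\mid B]$. On $\Omega$, define
$$a_t=\mathbb E_\phi[u_t\mid X,Z],\qquad b_t=\mathbb E_\phi[u_t\mid Y,Z]-\mathbb E_\phi[u_t\mid Z],\qquad d_t=a_tb_t-\mathsf Du_t/t .$$
The definition of $\mathsf D$ gives
$$1+t\,\mathbb E_\phi[u_t\mid S]+t^2d_t=(1+ta_t)(1+tb_t). \tag{S2}$$
By (4) and (5), $\mathbb E_\phi[d_t\mid X,Z]=0$.

We claim that $\mathbb E_\phi[d_t\mid C]$ equals a function $c_t$ of $B$ alone.

- If $Y\cap M=\emptyset$, then $C\subseteq X\cup Z$, so $c_t=0$.
- If $R\cap S=\emptyset$, then $C\subseteq B$.
- If $Z\subseteq M$, condition (S2) on $C$. By (4), the right side becomes
$$(1+t\,\mathbb E_\phi[a_t\mid X\cap M,Z])\,(1+t\,\mathbb E_\phi[b_t\mid Y\cap M,Z]).$$
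So $\mathbb E_\phi[d_t\mid C]$ is built from terms $\mathbb E_\phi[u_t\mid F]$ with $F\subseteq M$. Each is a function of $B$, because $\mathbb E_\phi[u_t\mid M]=\mathbb E[s_t\mid B]$ and $R$ is independent of $B$ under $\mathbb Q$.

Since $B$ has the same law under $\mathbb P$ and $\mathbb Q$, the function $c_t$ is defined $\mathbb P$-almost surely. The path is $p_t=L_tp$, where
$$w_t=c_t+\mathsf J\{1_\Omega(d_t-c_t)\},\qquad \ell_t=1+tu_t+t^2w_t,\qquad L_t=(1+tv_t)\,\ell_t .$$

**Step 2: the path lies in the model.** From $|ts_t|\le1/100$ we get $|tv_t|\le0.02$, $|tu_t|\le0.03$ and $t^2|d_t|,\,t^2|c_t|\le1/8$. Lemma 1 gives $t^2w_t\ge-3/8-t^2$, so $L_t>0$. It also gives
$$\mathbb E[w_t\mid M]=c_t,\qquad \mathbb E_\phi[w_t\mid S]=d_t .$$

By the first identity, $\lambda_t=\mathbb E[\ell_t\mid M]=1+t\,\mathbb E[s_t\mid B]+t^2c_t$ is a function of $B$. Its mean is one, because $\mathbb Ec_t=\mathbb E_\phi d_t=0$. As $v_t$ is a function of $M$ with $\mathbb E[v_t\mid B]=0$,
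$$\mathbb E[L_t\mid M]=(1+tv_t)\lambda_t,\qquad \mathbb E[L_t\mid B]=\lambda_t .$$
Hence $p_t$ is a probability density, and by (2) its post-fixing density is $\ell_tq$.

By the second identity and (S2), the $S$-margin of $\ell_tq$ is
$$q(X,Z)(1+ta_t)\;\cdot\;q(Y\mid Z)(1+tb_t).$$
This is a function of $(X,Z)$ times a function of $(Y,Z)$, so $\mathbb P_t\in\mathcal P$.

**Step 3: its score is $s$.** By Remark 1, $1_\Omega a_t$ and $1_\Omega b_t$ converge in $L^2(\mathbb P)$ as $t\to0$. The hypothesis $\mathsf{DA}s=0$ and (S1) give
$$1_\Omega\,\mathsf Du_t/t=1_\Omega\,\mathsf{DA}(s_t-s)/t\longrightarrow0\quad\text{in }L^1(\mathbb P).$$
So $1_\Omega d_t$ converges in $L^1(\mathbb P)$. Then $c_t$ converges in $L^1(\mathbb Q)$ and, being a function of $B$, in $L^1(\mathbb P)$. By Lemma 1, $w_t$ converges in $L^1(\mathbb P)$ as well. Therefore
$$L_t=1+ts+t^2h_t,\qquad h_t=(s_t-s)/t+u_tv_t+(1+tv_t)w_t,$$
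with $h_t$ convergent in $L^1(\mathbb P)$. In particular, $(\sqrt{L_t}-1)/t\to s/2$ in probability.

For $x\ge-1$ we have $|\sqrt{1+x}-1|\le\min(|x|,|x|^{1/2})$, and this bound is increasing and subadditive in $|x|$. Thus
$$|\sqrt{L_t}-1|\,/\,|t|\le|s|+|h_t|^{1/2}.$$
The squares of the right side are uniformly integrable along any sequence $t\to0$. By Vitali's theorem the convergence holds in $L^2(\mathbb P)$, which is (3). ∎

### S1.4 Proof of Proposition 3

Suppose that (6) fails, and choose $x\in X\cap M$ and $y\in Y\cap M$. The vertices of $R$ are mutually adjacent in $\mathcal G^*$, so $R$ cannot meet both $X$ and $Y$. Say $R\cap Y=\emptyset$.

We first show that no set m-separates a vertex $z\in Z\setminus M$ from a vertex $m\in M$ in $\mathcal G^*$. Take a positive law $\mathbb P'$ under which $m$ and $z$ are dependent, while the pair $(m,z)$ and the remaining variables are mutually independent. After fixing, $Y$ is independent of all other variables given $z$. Hence $\mathbb P'\in\mathcal P=\mathcal P_{\mathcal G}$. With reference density $p'(R)$, the law $\mathbb P'$ is its own post-fixing law, so it obeys every m-separation of $\mathcal G^*$. Since $m$ and $z$ remain dependent given any set of other variables, no set separates them.

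Taking $m\in R$ and the empty set gives a walk without colliders from $R$ to $z$. After its last visit to $R$, this walk is directed. So every vertex of $Z\setminus M$ descends from $R$.

Now let $z$ be the last vertex of $Z\setminus M$ in a topological order. In $\mathcal G^*$, the vertices of $R$ have no parents and those of $B$ do not descend from $R$. Hence $z$ has no proper descendant in $Z\cup M$.

Take shortest connecting walks from $z$ to $x$ and from $z$ to $y$, given $Z\setminus\{z\}$. Neither revisits $z$. Neither starts with an edge $z\to\cdot$, since it would then stay directed until it reached its endpoint in $M$ or a collider in $Z$. So both have an arrowhead at $z$. Joined at $z$, they connect $x$ and $y$ given $Z$, contradicting the m-separation of $X$ and $Y$. ∎

## S2 Proof of Proposition 4

By Proposition 1(a), it suffices to find $s\in L_0^2(\mathbb P)$ with $\mathsf{DA}s=0$ and $s\notin\Lambda_{\mathbb P}$.

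**(a)** Take the complete DAG in the order $X,Y,Z$, with $R=\{X,Y\}$ and $B=\emptyset$. Let $Z\in\{0,1\}$, let $n_z$ be the $N(z,1)$ density, and set
$$p(x,y,z)=n_z(x)n_z(y)/2,\qquad \tilde p(x,y)=p(x,y).$$

The post-fixing density of any law in $\mathcal P$ has the form $\alpha_z(x)\beta_z(y)$ with nonnegative factors, and it sums over $z$ to $\tilde p$. Since $\tilde p$ has rank two, each factor is a linear combination of $n_0$ and $n_1$. The coefficients are nonnegative, because $n_1/n_0$ ranges over $(0,\infty)$. Up to order, a positive diagonal $2\times2$ matrix is a sum of two nonnegative rank-one matrices in only one way. So the law of $Z$ given $(X,Y)$ is determined up to swapping the labels of $Z$. It is therefore constant near $t=0$ along a regular submodel, and every score is a function of $(X,Y)$.

However,
$$s=1\{Z=0\}\,\frac{n_1(X)}{n_0(X)}-1\{Z=1\}\,\frac{n_0(Y)}{n_1(Y)}$$
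is nonzero and square-integrable, with $\mathbb E[s\mid X,Y]=0$. Thus $s\perp\Lambda_{\mathbb P}$, while $\mathsf{DA}s=\mathsf Ds=0$.

**(b)** Take $X\to R\leftarrow Y$ and $R\to U$, with $Z=\{R,U\}$ and $B=\{X,Y\}$. Let $X$ and $R$ be independent and uniform on $[0,1]^3$, let $\tilde p$ be uniform, and let $U,Y\in\{0,\dots,4\}$. Define
$$\pi(x,r)=\tfrac17\big(|x-r|^2,x_1,x_2,x_3,*\big)^\top,\qquad \xi(x)=\tfrac15\mathbf 1+\delta\big(|x|^2,x_1,x_2,x_3,*\big)^\top,$$
where each $*$ makes the whole vector sum to one.

The entries of either vector form a basis for the span of $1,x_1,x_2,x_3,|x|^2$. So $\xi(x)=\Gamma(r)\pi(x,r)$ for an invertible matrix $\Gamma(r)$. For small $\delta>0$, its columns are positive probability vectors. Draw $U$ from $\pi(X,R)$, and draw $Y$ from column $U$ of $\Gamma(R)$. Then $R$ is independent of $B$, $\omega\equiv1$, and (4) holds.

Let $s=1\{U=0\}/\pi_0-1\{U=4\}/\pi_4$. It is square-integrable because $|x-r|^{-2}$ is integrable in dimension three. With $\eta=(1,0,0,0,-1)^\top$, expanding $|x-r|^2$ shows that $\Gamma(r)\eta=7\delta\eta$. Hence $\mathbb E[s\mid M]=7\delta\eta_Y/\xi_Y(X)$ is free of $R$, and $\mathsf{DA}s=\mathsf Ds=0$.

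Along any regular submodel, the corresponding post-fixing conditional probabilities satisfy $\xi^t(x)=\Gamma^t(r)\pi^t(x,r)$. Let $\nu^t(r)$ be the top row of $\Gamma^t(r)^{-1}$, and set undefined quantities to zero. Then $\nu^t(r)\xi^t(x)\ge0$ almost everywhere. This inequality extends to all pairs of points in the essential ranges of $\nu^t$ and $\xi^t$. Consequently $\nu^t(x)\xi^t(x)\ge0$ for almost every $x$, with equality at $t=0$.

By the expansion of $\ell_t$ in Appendix S1.1, $\xi^t$ and $\Gamma^t$ are differentiable in measure at zero. Their derivatives are linear and continuous in the score. Since $t$ takes both signs, every element of $\Lambda_{\mathbb P}$ satisfies
$$\dot\nu(x)\,\xi(x)+\nu(x)\,\dot\xi(x)=0 .$$
For our $s$, however, $\dot\Gamma=0$ and $\dot\xi=7\delta\eta=\Gamma\eta$, so the left side equals one. Thus $s\notin\Lambda_{\mathbb P}$. ∎
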